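# Global Passivity of Current-Limited Grid-Forming Inverters with a Power-Balancing Inner Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-forming inverters use nested voltage and current loops so that their current can be limited. Decentralized stability certificates for such loops are usually derived by linearization and do not cover transients in which the limit is reached. We study the double loop of Ojo, Watson, Laib and Lestas, whose inner loop acts on a power imbalance, and show that this signal cancels the bilinear terms in the converter's energy balance for every time-varying current reference. We then add a standard limiter with anti-windup. Under one explicit local gain inequality, the full averaged inverter model, together with its bus conductance, is globally passive about every equilibrium whose modulation is below a design bound, including current-limited equilibria. For constant secondary setpoints, such an equilibrium is globally asymptotically stable on any network of dynamic lossy lines and resistive-inductive loads. A hard modulation limit is also covered, given enough DC voltage headroom and a slow voltage loop. Finally, for a single inverter without a modulation limit, we show that the guarantee can fail if either the limiter or the power imbalance is removed.

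## I. INTRODUCTION

An inverter in an autonomous microgrid must regulate its voltage, respect its current rating, and remain stable as the network changes. Passivity addresses the last requirement through conditions that each unit can check on its own. The first two are normally met by a double loop, in which an outer voltage controller produces a limited reference for an inner current controller. The disturbances that activate the limiter are large, and they also perturb the DC link, which enters the converter dynamics bilinearly.

Ojo, Watson, Laib and Lestas [1] proposed an unusual inner loop. Their proportional-integral (PI) controller acts on the power imbalance $v_{dc,r}i-v_{dc}i^r$ in place of the current error $i-i^r$. They verify passivity for the linearized inverter and note that the resulting guarantee is local. They motivate the double loop by current limitation, but their model contains no limiter.

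We ask what the power imbalance achieves far from equilibrium. *If the current reference is actually limited, can this architecture be passive globally, and is the DC voltage in the inner loop needed for that?*

*Literature review:* The passivity-based designs in [2], [3] have a single loop. Recent multiplier conditions accommodate detailed inverter models [4], [5], but they are small-signal results. The survey [6] lists scalable certificates for models with inner controls, saturation and network dynamics as an open problem.

Among large-signal results, [7] includes inner loops and line dynamics, with an ideal DC source, a uniform R/X ratio and no current limit. Hybrid angle control includes the DC link but has no voltage and current cascade [8], [9]. The analysis of current saturation in [10] uses reduced inner-loop and network models. We know of no global network result that retains the two PI loops, the limiter, the filter, the DC link and the lines together.

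The closest idea is PI passivity-based control. The power imbalance is known to be a passive output when the references form an equilibrium [11], [12] or a feasible trajectory [13], and inexact constant references are treated in [14]. Here the reference is generated by feedback and need not be feasible. We centre the storage function at this reference, as in backstepping. The anti-windup law is the conditioning technique of [15].

*Paper contributions:* We work with the averaged model of [1] and constant secondary setpoints.

1. We give an explicit local gain inequality for global passivity about all equilibria with modulation below a design bound. It places no restriction on the inner or DC integral gains, or on the DC capacitance. A more restrictive version covers a hard modulation limit.
2. We deduce global asymptotic stability of such equilibria for any network size, topology and R/X ratios. Without a modulation limit, we also bound the transient overcurrent.
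3. For a single inverter without a modulation limit, we construct solutions along which the DC voltage collapses. They occur for the unlimited controller of [1] at almost every sufficiently small DC integral gain, and for the current-error loop under an explicit condition.

*Paper outline:* Section II gives the models and Section III the passivity and stability results. Section IV treats collapse, and Section V evaluates the conditions on the hardware of [1]. The longer proofs are in the appendices.

*Notation:* We identify $DQ$ vectors, in the frame rotating at $\omega_0$, with complex numbers. We write $\mathbf j=\sqrt{-1}$ and $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. The projection onto the disc of radius $\rho$ centred at the origin is $\Pi_\rho$, and $\Pi_\infty$ is the identity. A star marks an equilibrium value and a tilde the deviation from it. All circuit parameters and gains are positive. Bus indices are omitted where possible.

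## II. MODELS AND PRELIMINARIES

### A. Network model

The network is a finite graph with incidence matrix $\mathcal B$. Each bus $j$ has an inverter, a shunt and a load, and each edge $e$ is a line:

$$
\begin{aligned}
C_{b,j}\dot v_{b,j}&=-(G_{b,j}+\mathbf j\omega_0C_{b,j})v_{b,j}+i_{o,j}-i_{\ell,j}-\textstyle\sum_e\mathcal B_{je}i_e,\\
L_e\dot i_e&=-(R_e+\mathbf j\omega_0L_e)i_e+\textstyle\sum_j\mathcal B_{je}v_{b,j},\\
L_{\ell,j}\dot i_{\ell,j}&=-(R_{\ell,j}+\mathbf j\omega_0L_{\ell,j})i_{\ell,j}+v_{b,j}.
\end{aligned}\tag{1}
$$

An overload or a balanced fault corresponds to a small load impedance.

### B. Inverter model in the common reference frame

Let $x=v_{dc}/v_{dc,r}$ be the normalized DC voltage, and let $u=v_{dc,r}m/2$, where $m$ is the modulation signal. The inverter of [1], with its angle droop and DC voltage controller, is

$$
\begin{aligned}
\dot\delta&=-k_I\delta-k_p\operatorname{Re}i_o+\chi,\\
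C\dot x&=-G(x-1)+p-\langle u,i\rangle,\qquad \dot p=-\Lambda(x-1),\\
L_f\dot i&=-Z_fi+xu-v,\\
C_f\dot v&=-Y_sv+i-i_o,\\
L_c\dot i_o&=-Z_ci_o+v-v_b.
\end{aligned}\tag{2}
$$

Here $Z_f=R_f+\mathbf j\omega_0L_f$, $Z_c=R_c+\mathbf j\omega_0L_c$ and $Y_s=G_s+\mathbf j\omega_0C_f$. In terms of the parameters of [1],

$$C=v_{dc,r}^2C_{dc},\qquad G=v_{dc,r}^2(G_{dc}+\Lambda_P),\qquad \Lambda=v_{dc,r}^2\Lambda_I,$$

and $p$ is an affine function of the DC integrator state. The angle $\delta$ ranges over $\mathbb R$. The secondary setpoint $\chi$ is constant, as in the passivity analysis of [1].

### C. Passivity

We count the bus conductance $G_b$ as part of the inverter. A controlled inverter is *globally passive* about an equilibrium if there is a locally Lipschitz, positive definite, radially unbounded function $S$ of the state deviation such that

$$\dot S\le-\langle\tilde v_b,\tilde i_o-G_b\tilde v_b\rangle\tag{3}$$

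almost everywhere along every solution, for every continuous input $v_b$.

## III. CONTROL SCHEME AND GLOBAL PASSIVITY

### A. Double loop with limits

The voltage reference is $E=V_ne^{\mathbf j\delta}+n_q\operatorname{Im}i_o$. With current reference $r$, current limit $\bar I$ and modulation limit $\bar u$, the loops are

$$
\begin{aligned}
r&=\Pi_{\bar I}\big(b+c_p(E-v)\big), & \dot b&=\frac{c_I}{c_p}(r-b),\\
u&=\Pi_{\bar u}(w-K_Py), & \dot w&=\frac{K_I}{K_P}(u-w),
\end{aligned}\tag{4}
$$

where

$$y=i-xr\tag{5}$$

is the power imbalance divided by $v_{dc,r}$. For $\bar I=\bar u=\infty$, this is exactly the controller of [1], with $K_P=v_{dc,r}^2\lambda_P/2$ and $K_I=v_{dc,r}^2\lambda_I/2$.

In this section $\bar I$ is finite. The integrator $b$ is initialized in the disc $|b|\le\bar I$, which is forward invariant. The thirteen real states of (2), (4) are otherwise unrestricted.

### B. Energy identity

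**Lemma 1.** Fix an equilibrium of (2). Let $r$ be any locally Lipschitz signal, and put $\varepsilon=i-r$, $\tilde r=r-i^*$ and

$$H=\frac{L_f}{2}|\varepsilon|^2+\frac C2\tilde x^2+\frac{\tilde p^2}{2\Lambda}.$$

For every input $u$, solutions of (2) satisfy, almost everywhere,

$$\dot H=\langle\tilde u,i-xr\rangle-G\tilde x^2-R_f|\varepsilon|^2-\tilde x\langle u^*,\tilde r\rangle-\langle\varepsilon,\tilde v+Z_f\tilde r+L_f\dot r\rangle.\tag{6}$$

*Proof.* At equilibrium, $x^*=1$, $u^*=Z_fi^*+v^*$ and $p^*=\langle u^*,i^*\rangle$. Hence

$$\dot H=-G\tilde x^2-\langle\varepsilon,Z_f\tilde i+\tilde v+L_f\dot r\rangle+\langle u,x\varepsilon-\tilde xi\rangle-\langle u^*,\varepsilon-\tilde xi^*\rangle.$$

Substitute $\tilde i=\varepsilon+\tilde r$, $\;x\varepsilon-\tilde xi=i-xr$ and $\varepsilon-\tilde xi^*=i-xr+\tilde x\tilde r$. ∎

*Remark 1.* The control input appears in (6) only through its product with the power imbalance, which the inner PI controller dissipates. All other terms are quadratic. The limiter supplies the second ingredient, $|\varepsilon|\le|y|+\bar I|\tilde x|$, which converts dissipation in $y$ and $\tilde x$ into damping of the current error.

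### C. Passivity of the inverter system

Fix a design bound $U$ for $|u^*|$. Define

$$
\begin{gathered}
X=\frac{V_nk_p}{k_I},\qquad Z_d=\sqrt{X^2+n_q^2},\qquad \kappa=\sqrt{\frac1{K_P}+\frac{\bar I^2}{G}},\qquad \eta=\frac{L_fc_p}{C_f},\\
Y=\frac1{R_c}+\frac{|Y_s|^2}{G_s}+c_p+4\kappa^2+\frac{c_IC_f}{\sqrt{c_pG_s}},\qquad \gamma_1=\sqrt Y+\sqrt{c_p},\\
\gamma_2=\eta\sqrt Y+\frac{L_fc_I}{\sqrt{c_p}}+L_fc_p\left(\frac{V_nk_p}{\sqrt{R_c}}+\frac{n_q}{L_c}\sqrt{\frac{|Z_c|^2}{R_c}+\frac1{G_s}+\frac1{G_b}}\right),\\
\mu=\frac{\gamma_1Z_d}{\sqrt{R_c}},\qquad \Gamma=\gamma_1\left(\frac U{\sqrt G}+\kappa|Z_f|\right).
\end{gathered}
$$

**Assumption 1.** One of the following holds.

(a) There is no modulation limit ($\bar u=\infty$), and

$$\sigma:=\mu+\tfrac13(\Gamma+\kappa\gamma_2)^2<1.\tag{7}$$

(b) The modulation limit is finite, $\bar u\ge U+(2|Z_f|+4R_c)\bar I$, $\;\eta<R_f$, and

$$\sigma:=\mu+\tfrac13\Gamma^2+\frac{(\gamma_2+2\eta\kappa)^2}{4(R_f-\eta)}<1.\tag{8}$$

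**Theorem 1 (Global passivity).** Under Assumption 1, the inverter (2), (4), (5) is globally passive about every equilibrium with $|u^*|\le U$. This holds for every $\chi$, whether or not the current limit is active at the equilibrium. More precisely,

$$\dot S\le-\langle\tilde v_b,\tilde i_o-G_b\tilde v_b\rangle-(1-\sigma)D^2,\tag{9}$$

where

$$D^2=R_c|\tilde i_o|^2+G_s|\tilde v|^2+G_b|\tilde v_b|^2+\frac{|r-b|^2}{c_p}+\frac14\left(\frac{|u-w|^2}{K_P}+G\tilde x^2\right).$$

The storage function is constructed in Appendix A.

*Remark 2 (Gain selection).* Assumption 1 does not involve $K_I$, $\Lambda$ or $C$. Inequalities (7), (8) and $\eta<R_f$ can be met for any filter, provided that the droop gains satisfy

$$Z_d<\frac{R_c}{\sqrt{1+R_c|Y_s|^2/G_s}}.\tag{10}$$

Indeed, let $K_P,G\to\infty$ and $c_p=c_I\to0$. Then $\Gamma,\gamma_2,\eta\to0$, and the limit of $\mu$ is below one by (10).

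A restriction on the droop gains cannot be avoided, as the following result shows.

**Proposition 1.** Suppose that $|Y_s|V_n<\bar I$ and $|1+Z_fY_s|V_n<\bar u$. If the inverter is globally passive about its no-load equilibrium $i_o^*=0$, $v^*=E^*$ for every $\chi$, then

$$X-R_c\le G_b|X-Z_c|^2.\tag{11}$$

See Appendix B for the proof.

### D. Stability of the microgrid

**Theorem 2 (Global stability).** Let each inverter in the network (1) satisfy Assumption 1 with its own parameters. With the modulation limits removed, the microgrid has exactly one equilibrium. If $|u_j^*|\le U_j$ for all $j$, this point is also an equilibrium with the limits in place, and it is globally asymptotically stable.

In that case, each inverter satisfying Assumption 1(a) obeys

$$\int_0^\infty\big(|i_j|-\bar I_j\big)_+^2\,dt\le\frac{4\kappa_j^2}{1-\sigma_j}\,\mathcal S(0),\tag{12}$$

where $\mathcal S$ is the sum of the inverter storage functions and the incremental energy of the network.

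See Appendix C for the proof.

*Remark 3 (Choice of $U$).* Suppose that $n_q|Y_s|<1$. At equilibrium, $E=v+\rho i$ with $\rho\ge0$, and $\rho=0$ below the current limit. If $\rho=0$ or $\langle v,i\rangle\ge0$, then $|v|\le|E|\le V_n+n_q(\bar I+|Y_s||v|)$. Therefore

$$|u^*|\le\frac{V_n+n_q\bar I}{1-n_q|Y_s|}+|Z_f|\bar I.\tag{13}$$

If $U$ is at least this value, the hypothesis $|u^*|\le U$ needs checking only at inverters that are both current-limited and absorbing active power at equilibrium.

*Remark 4 (Current limiting).* The construction in Appendix A bounds $\mathcal S(0)$ independently of $K_P$ and $G$. For a given initial state, the right side of (12) therefore tends to zero as these two gains increase.

## IV. ROLE OF THE LIMITER AND OF POWER BALANCING

To compare inner loops, replace (5) by

$$y=i-\big(\alpha+(1-\alpha)x\big)r,\qquad\alpha\in\mathbb R.\tag{14}$$

The power imbalance is $\alpha=0$ and the conventional current error is $\alpha=1$. All choices give the same equilibria.

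Consider one inverter with its bus and load, and assume $\bar u=\infty$ and $Z_d<R_c$. In steady state, $i_o=v/Z_t$ for an impedance with $\operatorname{Re}Z_t>R_c$. The map $v\mapsto E$ is then a contraction, and its fixed point gives the unique equilibrium without a limiter. In this section, stars refer to that equilibrium. Since $v^*\ne0$, we have $p^*=\langle u^*,i^*\rangle>0$.

We call a solution *collapsing* if $x\to0$, $p\to\infty$ and $|u|\to\infty$ as $t\to\infty$.

**Theorem 3 (DC voltage collapse).** In this setting the following hold.

(i) Let $\alpha=0$ and $\bar I=\infty$, which is the controller of [1], and fix all parameters except $\Lambda$. There is $\Lambda_0>0$ such that a collapsing solution exists for all but countably many $\Lambda\in(0,\Lambda_0)$.

(ii) Let $\alpha\ne0$. A collapsing solution exists whenever

$$\left|i^*+\frac{\Lambda}{K_Ip^*}u^*\right|<|\alpha|\bar I.\tag{15}$$

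In particular, without a limiter one exists for all loop gains.

See Appendix D for the proof.

*Remark 5.* Condition (7) implies $Z_d<R_c$ and leaves $\Lambda$ and $K_I$ free. Part (i) therefore shows that Theorem 2 becomes false if the limiter is removed. If $|i^*|<\bar I$, then (15) holds for $\alpha=1$ whenever $\Lambda/K_I$ is small. Theorem 2 thus also becomes false if the limiter is kept and the current error is used. These statements concern the averaged model of [1]. In hardware, a collapsing solution would reach the modulation limit.

## V. NUMERICAL ASSESSMENT

We evaluate the conditions directly for the inverter in Table I of [1]. No simulation is involved. The data are:

- Filter: $R_f=0.1\,\Omega$, $L_f=5$ mH, $C_f=50\,\mu$F, $G_s=3$ mS, $R_c=0.2\,\Omega$, $L_c=2$ mH.
- Bus and DC side: $G_b=1$ mS, $G_{dc}=10$ mS, $v_{dc,r}=1000$ V, $V_n=311$ V, $\omega_0=100\pi$ rad/s.
- Retained gains: $k_p=0.06$, $n_q=0.078$, $\lambda_P=10^{-3}$, so that $K_P=500\,\Omega$.

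We choose $\bar I=32$ A and $U=365$ V, which exceeds the bound in (13). With $k_I=250$ and $\Lambda_P=10$, both cases of Assumption 1 can be met:

| Case | $c_p$ | $c_I$ | $\mu$ | $\Gamma$ | $\gamma_2$ | $\sigma$ |
|---|---|---|---|---|---|---|
| (a) | 0.05 | 10 | 0.604 | 0.469 | 11.98 | 0.95 |
| (b) | 0.0005 | 0.5 | 0.551 | 0.428 | 0.229 | 0.88 |

In case (b), $\eta=0.05\,\Omega$, and $\bar u\ge492$ V suffices. The physical limit $|m|\le1$ gives $\bar u=500$ V. The price of this case is a much slower voltage loop.

The original values $k_I=40$, $\Lambda_P=1$ and $c_p=1$ do not satisfy Assumption 1. The droop must be changed for any passivity guarantee that is uniform in $\chi$. Indeed, $k_I=40$ gives $X=0.467\,\Omega$, whereas (11) fails for $0.201\,\Omega\le X\le100\,\Omega$. Since (10) admits $X=0.198\,\Omega$ for small $n_q$, the necessary and sufficient droop bounds are then less than 2% apart. We make no sharpness claim for the other gain restrictions.

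## VI. CONCLUSION

The power imbalance of [1] removes the bilinear terms from the converter's energy balance for an arbitrary current reference. Combined with a limiter and an explicit local gain condition, it gives global passivity and network-independent global stability for equilibria within the modulation bound. Removing either ingredient permits DC voltage collapse for some admissible integral gains. The results do not cover secondary control dynamics or constant power loads. It remains open whether a fast voltage loop is compatible with global passivity under a realistic modulation limit.

## APPENDIX A: PROOF OF THEOREM 1

We first record the energy balance of a limited PI controller.

**Lemma 2.** Consider $o=\Pi_\rho(s+k_1e)$ and $\dot s=(k_2/k_1)(o-s)$, with an equilibrium $(e^*,s^*)$, $o^*=s^*$. Put $e_1=(o-s)/k_1$ and $e_2=e-e_1$. Then

$$\frac d{dt}\frac{|\tilde s|^2}{2k_2}=\langle\tilde o,\tilde e\rangle-k_1|e_1|^2-\langle\tilde o,e_2-e^*\rangle.$$

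The last inner product is nonnegative. If $e^*=0$ and $\rho<\infty$, it is at least $(\rho-|o^*|)|e_2|$.

*Proof.* The derivative equals $\langle\tilde s,e_1\rangle=\langle\tilde o-k_1e_1,e_1\rangle$, which gives the identity. The vectors $e_2$ and $e^*$ lie in the normal cones of the disc at $o$ and $o^*$, respectively, and the normal cone map is monotone. If $e_2\ne0$, then $\langle o,e_2\rangle=\rho|e_2|$, which gives the last claim. ∎

**Step 1: energy balance.** Since $|u^*|<\bar u$, the equilibrium has $y^*=0$, $b^*=r^*=i^*$ and $w^*=u^*$. Put

$$d=r-b,\qquad y_1=\frac{w-u}{K_P},\qquad y_2=y-y_1,\qquad Q^2=K_P|y_1|^2+G\tilde x^2.$$

Then $Q\le2D$. By Cauchy–Schwarz and $|r|\le\bar I$,

$$\varepsilon=\varepsilon_1+y_2,\qquad\varepsilon_1:=y_1+\tilde xr,\qquad|\varepsilon_1|\le\kappa Q.\tag{16}$$

In case (a), $y_2=0$, and all terms containing it below are absent. Define

$$S_0=H+\frac{C_f}2|\tilde v|^2+\frac{L_c}2|\tilde i_o|^2+\frac{|\tilde b|^2}{2c_I}+\frac{|\tilde w|^2}{2K_I}.$$

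Use Lemma 1, and apply Lemma 2 to the outer loop with input $E-v$ and to the inner loop with input $-y$. The terms $\langle\tilde u,y\rangle$, $\langle\tilde v,\tilde r\rangle$, $\langle\tilde v,\varepsilon\rangle$ and $\langle\tilde v,\tilde i_o\rangle$ cancel, leaving

$$\dot S_0\le-\langle\tilde v_b,\tilde i_o-G_b\tilde v_b\rangle-D^2-\tfrac34Q^2-R_f|\varepsilon|^2-(\bar u-U)|y_2|+T,\tag{17}$$

where

$$T=\langle\tilde E,\tilde r\rangle-\tilde x\langle u^*,\tilde r\rangle-\langle\varepsilon,Z_f\tilde r+L_f\dot r\rangle.$$

**Step 2: two auxiliary inequalities.** Let $h=\tilde i_o+Y_s\tilde v-d-\varepsilon_1$, so that $C_f\dot v=\tilde b-h+y_2$. Define $W_1$ and $f_1\ge0$ by

$$W_1=-\frac{2C_f}Y\langle\tilde b,\tilde v\rangle,\qquad Yf_1^2=|\tilde b|^2+|\tilde b-h|^2.$$

Differentiation gives

$$Y(f_1^2+\dot W_1)=|h|^2-\frac{2c_IC_f}{c_p}\langle d,\tilde v\rangle-2\langle\tilde b,y_2\rangle.$$

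By Cauchy–Schwarz and (16),

$$|h|^2\le\Big(\frac1{R_c}+\frac{|Y_s|^2}{G_s}+c_p+4\kappa^2\Big)D^2.$$

The second term is at most $c_IC_fD^2/\sqrt{c_pG_s}$. Since $|\tilde b|\le2\bar I$ and $Y\ge1/R_c$,

$$f_1^2+\dot W_1\le D^2+4R_c\bar I|y_2|.\tag{18}$$

Next let $\phi=-k_I\tilde\delta/k_p$, so that $\dot\phi=k_I(\operatorname{Re}\tilde i_o-\phi)$. Define $W_2$ and $f_2\ge0$ by

$$W_2=\frac{R_c\phi^2}{k_I},\qquad f_2^2=R_c\big[\phi^2+(\operatorname{Im}\tilde i_o)^2+(\operatorname{Re}\tilde i_o-\phi)^2\big].$$

Then

$$f_2^2+\dot W_2=R_c|\tilde i_o|^2\le D^2.\tag{19}$$

**Step 3: bounds on the references.** Put $f_0=D$. Below, $F_1,\dots,F_4$ denote convex combinations of $f_0,f_1,f_2$ with constant coefficients. We have

$$|\tilde E|\le X|\phi|+n_q|\operatorname{Im}\tilde i_o|\le\frac{Z_d}{\sqrt{R_c}}f_2,\qquad|\tilde r|\le\sqrt Yf_1+\sqrt{c_p}f_0=\gamma_1F_1.$$

The projection is nonexpansive, so almost everywhere

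$$|\dot r|\le\frac{c_I}{c_p}|d|+c_p\big(|\dot v|+V_n|\dot\delta|+n_q|\dot i_o|\big).$$

The four signals on the right satisfy

$$
\begin{gathered}
|d|\le\sqrt{c_p}f_0,\qquad C_f|\dot v|\le\sqrt Yf_1+|y_2|,\qquad|\dot\delta|\le\frac{k_p}{\sqrt{R_c}}f_2,\\
L_c|\dot i_o|\le\sqrt{\frac{|Z_c|^2}{R_c}+\frac1{G_s}+\frac1{G_b}}\;f_0.
\end{gathered}
$$

Hence $L_f|\dot r|\le\gamma_2F_2+\eta|y_2|$. Together with (16), $|\tilde x|\le Q/\sqrt G$ and $|\tilde r|\le2\bar I$, this gives

$$T\le\mu f_2F_1+\Gamma QF_1+2|Z_f|\bar I|y_2|+|\varepsilon|\big(\gamma_2F_2+\eta|y_2|\big).\tag{20}$$

**Step 4: the two cases.** In case (a), $|\varepsilon|\le\kappa Q$, so

$$T\le\mu f_2F_1+(\Gamma+\kappa\gamma_2)QF_3\le\tfrac34Q^2+\mu f_2F_1+\tfrac13(\Gamma+\kappa\gamma_2)^2F_3^2.$$

In case (b), use $\Gamma QF_1\le\frac34Q^2+\frac13\Gamma^2F_1^2$. Since $|y_2|\le|\varepsilon|+2\kappa f_0$, the last term of (20) is at most

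$$\eta|\varepsilon|^2+(\gamma_2+2\eta\kappa)|\varepsilon|F_4\le R_f|\varepsilon|^2+\frac{(\gamma_2+2\eta\kappa)^2}{4(R_f-\eta)}F_4^2.$$

Now apply $2f_2F_1\le f_2^2+F_1^2$ and the convexity of the square. In both cases,

$$T\le\tfrac34Q^2+R_f|\varepsilon|^2+2|Z_f|\bar I|y_2|+\sum_{k=0}^2a_kf_k^2\tag{21}$$

for constants $a_k\ge0$ with $a_0+a_1+a_2=\sigma$ and $a_2\ge\mu/2>0$.

Set

$$S=S_0+a_1W_1+a_2W_2.$$

Combining (17), (18), (19) and (21) gives (9). In case (b), the remaining coefficient of $|y_2|$ is $2|Z_f|\bar I+4a_1R_c\bar I-(\bar u-U)$, which is nonpositive by assumption.

**Step 5: positivity.** Since $|Y_s|\ge G_s$,

$$Y\ge2\sqrt{c_pG_s}+\frac{c_IC_f}{\sqrt{c_pG_s}}\ge2\sqrt{2c_IC_f}.$$

It follows that

$$|W_1|\le\frac1{\sqrt2}\left(\frac{C_f}2|\tilde v|^2+\frac{|\tilde b|^2}{2c_I}\right),$$

and therefore $(1-2^{-1/2})S_0+a_2W_2\le S\le2S_0+W_2$. Because $r$ is bounded, $S$ is radially unbounded. If $S=0$, then $i=r$ and all states other than $i$ take their equilibrium values. Thus $r=r^*$ and $i=i^*$. ∎

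## APPENDIX B: PROOF OF PROPOSITION 1

Take $\chi=k_I\pi/2$. For each small real $s$, there is an equilibrium with both limits inactive and

$$i_o=s,\qquad v=V_ne^{\mathbf j(\pi/2-k_ps/k_I)},\qquad v_b=v-Z_cs.$$

Apply (3), written about the equilibrium $s=0$, to this constant solution. Its left side is zero, and $\tilde v_b=(X-Z_c)s+O(s^2)$. Dividing by $s^2$ and letting $s\to0$ gives (11). ∎

## APPENDIX C: PROOF OF THEOREM 2

**Existence.** Remove the modulation limits and prescribe the filter currents $i_j$. The linear circuit that they feed is strictly dissipative, so it has a unique steady state. This determines $v_j$, $\delta_j$ and $E_j$ continuously. By Brouwer's theorem, the equations

$$i_j=\Pi_{\bar I_j}\big(i_j+c_{p,j}(E_j-v_j)\big)$$

have a solution. Setting $x=1$, $b=r=i$, $w=u=Z_fi+v$ and $p=\langle u,i\rangle$ gives an equilibrium. Every equilibrium has this form.

**Uniqueness.** Let $\Delta$ denote the difference between two equilibria, and put $N_j=R_{c,j}|\Delta i_{o,j}|^2+G_{s,j}|\Delta v_j|^2$. Then

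$$\sum_jN_j\le\sum_j\langle\Delta v_j,\Delta i_j\rangle\le\sum_j\langle\Delta E_j,\Delta i_j\rangle\le\sum_j\mu_jN_j.$$

The first inequality is the power balance of the linear circuit. The second is monotonicity of the normal cones. The third uses $|\Delta E|\le Z_d|\Delta i_o|$ and $|\Delta i|=|\Delta i_o+Y_s\Delta v|\le\sqrt{YN}$. Since each $\mu_j<1$, all $N_j$ vanish. Hence $\Delta i=0$ and the equilibria coincide.

**Stability.** If $|u_j^*|\le U_j<\bar u_j$ for all $j$, the point remains an equilibrium when the limits are restored. The incremental energy $S_N$ of the inductors and capacitors in (1) satisfies

$$\dot S_N=\sum_j\langle\tilde v_{b,j},\tilde i_{o,j}-G_{b,j}\tilde v_{b,j}\rangle-\sum_eR_e|\tilde i_e|^2-\sum_jR_{\ell,j}|\tilde i_{\ell,j}|^2.$$

By Theorem 1, $\mathcal S=S_N+\sum_jS_j$ is positive definite and radially unbounded, and

$$\dot{\mathcal S}\le-\sum_j(1-\sigma_j)D_j^2-\sum_eR_e|\tilde i_e|^2-\sum_jR_{\ell,j}|\tilde i_{\ell,j}|^2.\tag{22}$$

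The vector field is locally Lipschitz. Thus the equilibrium is stable, and every solution is bounded and exists for all $t\ge0$.

On the limit set of a solution, $\mathcal S$ is constant, so the right side of (22) vanishes. There the network states are at equilibrium, and each inverter has $\tilde i_o=\tilde v=\tilde x=0$, $r=b$ and $u=w$. The capacitor equation gives $i=i^*$. The inductor equation then gives $u=u^*$, and the DC equation gives $p=p^*$. Since $u=w$ and $|u|<\bar u$, we have $y=0$, whence $b=r=i^*$. Finally, $\dot{\tilde\delta}=-k_I\tilde\delta$ on a compact invariant set forces $\tilde\delta=0$. The limit set is therefore the equilibrium.

In case (a), $(|i|-\bar I)_+\le|\varepsilon|\le2\kappa D$. Integrating (22) gives (12). ∎

## APPENDIX D: PROOF OF THEOREM 3

We use the following theorem of Kuznetsov [16]; see also Malgrange [17].

> Let $\Phi$ be real and smooth near $(0,\psi_0)$, and let $n$ be a positive integer. If $\tau^n\,d\psi/d\tau=\Phi(\tau,\psi)$ has a real formal power series solution with constant term $\psi_0$, then it has a smooth solution on some interval $[0,\tau_0]$ with that Taylor series.

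**Step 1: change of variables.** Work with the limiter inactive. The vector $z=(\delta,i,v,i_o,v_b,i_\ell)$ satisfies a linear equation

$$\dot z=A(z-z^*)+A_1(xu-u^*).$$

Write $e(z)=E-v$, and set

$$\tau=1/p,\qquad x=\tau\hat x,\qquad w=\hat w/\tau.$$

In case (i), put $b=\hat b/\tau$, $\;\nu=1$ and $y_0=i-\hat x\hat b$. In case (ii), put $b=\hat b$, $\;\nu=0$ and $y_0=i-\alpha(\hat b+c_pe)$.

Take $\tau$ as the independent variable, using

$$\dot\tau=-\Lambda\tau^2(1-\tau\hat x).\tag{23}$$

With $\psi=(z,\hat x,\hat w,\hat b)$ and $\vartheta=\tau\,d/d\tau$, the closed loop becomes

$$
\begin{aligned}
A(z-z^*)+A_1(\hat x\hat w-u^*)&=\tau\mathcal R_1,\\
\langle\hat w,i\rangle-1&=\tau\mathcal R_2,\\
\Lambda(1-\vartheta)\hat w+K_Iy_0&=\tau\mathcal R_3,\\
\nu\Lambda(1-\vartheta)\hat b-c_Ie(z)&=\tau\mathcal R_4,
\end{aligned}\tag{24}
$$

where the $\mathcal R_l$ are real analytic in $(\tau,\psi,\vartheta\psi)$. Solved for the derivatives, the same system has the form $\tau^4\,d\psi/d\tau=\Phi(\tau,\psi)$, with $\Phi$ analytic near $\tau=0$ for each $\Lambda>0$.

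Substitute $\psi=\sum_k\psi_k\tau^k$. At order zero, the left sides of (24) must vanish with $\vartheta$ replaced by $0$. At order $k\ge1$, we obtain a linear equation for $\psi_k$ whose right side depends only on earlier coefficients. Its matrix $M_k$ is the Jacobian of the left sides at $\psi_0$, with $\vartheta$ replaced by $k$. It suffices to find $\psi_0$ for which all $M_k$ are nonsingular.

**Step 2: the case $\nu\Lambda=0$.** The order-zero equations are solved by

$$z=z^*,\qquad\hat x=p^*,\qquad\hat w=u^*/p^*.$$

The remaining coordinate is $\hat b=i^*/p^*$ in case (i) with $\Lambda=0$, and

$$\hat b=\frac1\alpha\left(i^*+\frac{\Lambda u^*}{K_Ip^*}\right)$$

in case (ii).

Let $\mathrm d\psi$ lie in the kernel of $M_k$. By the first row of (24), $\mathrm dz$ is a steady-state response of the linear circuit to the input $\mathrm d(\hat x\hat w)$. In particular, $\mathrm di_o=\mathrm dv/Z_t$. The fourth row gives $\mathrm dv=\mathrm dE$, so

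$$|\mathrm dv|\le\frac{Z_d}{|Z_t|}|\mathrm dv|.$$

Hence $\mathrm dv=0$, which implies $\mathrm dz=0$ and $\hat w\,\mathrm d\hat x+\hat x\,\mathrm d\hat w=0$. Take the inner product of the last equation with $i^*$. We have $\langle\hat w,i^*\rangle=1$, and the second row gives $\langle\mathrm d\hat w,i^*\rangle=0$. Thus $\mathrm d\hat x=0$, and then $\mathrm d\hat w=0$. The third row now gives $\mathrm d\hat b=0$.

Every $M_k$, $k\ge0$, is therefore nonsingular. This provides the formal solution in case (ii).

**Step 3: case (i) with $\Lambda>0$.** By Step 2 and the analytic implicit function theorem, $\psi_0$ extends analytically to an interval $|\Lambda|<\Lambda_0$ on which $\hat x>0$. For each $k$, the function $\det M_k(\Lambda)$ is analytic on this interval and nonzero at $\Lambda=0$. The union of the zero sets is countable. For every other $\Lambda\in(0,\Lambda_0)$, the formal solution exists.

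**Step 4: return to time.** The quoted theorem gives an actual solution $\psi(\tau)$. For small positive $\tau(0)$, equation (23) has a solution for all $t\ge0$, with $\tau\sim1/(\Lambda t)$. Hence $p\to\infty$ and $x\to0$. Since $y$ stays bounded and $\hat w$ has a nonzero limit, $|u|\to\infty$.

In case (ii), both $b$ and $b+c_pe$ converge to the value of $\hat b$ found in Step 2. By (15), this value lies strictly inside the current limit. For sufficiently small $\tau(0)$, the limiter is therefore inactive throughout. ∎

## REFERENCES

[1] Y. Ojo, J. D. Watson, K. Laib and I. Lestas, "A distributed scheme for voltage and frequency control and power sharing in inverter based microgrids," arXiv:2109.10956.

[2] J. Watson, Y. Ojo, K. Laib and I. Lestas, "A scalable control design for grid-forming inverters in microgrids," arXiv:2012.11556.

[3] F. Strehle *et al.*, "A unified passivity-based framework for control of modular islanded AC microgrids," arXiv:2104.02637.

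[4] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315.

[5] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma and G. Verbic, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150.

[6] E. Dall'Anese, J. W. Simpson-Porco, F. Dörfler, S. Bolognani and S. Dhople, "Multi-time-scale control of power systems," arXiv:2610.36357.

[7] I. Subotić, D. Groß, M. Colombino and F. Dörfler, "A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems," *IEEE Trans. Autom. Control*, 2021.

[8] A. Tayyebi, A. Anta and F. Dörfler, "Grid-forming hybrid angle control and almost global stability of the DC–AC power converter," *IEEE Trans. Autom. Control*, 2023.

[9] J. Miller, M. A. Desai, X. He, R. S. Smith and G. Hug, "Network-independent incremental passivity conditions for grid-forming inverter control," arXiv:2506.14469.

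[10] M. A. Desai, X. He, L. Huang and F. Dörfler, "Saturation-informed current-limiting control for grid-forming converters," *Electr. Power Syst. Res.*, 2024.

[11] S. R. Sanders and G. C. Verghese, "Lyapunov-based control for switched power converters," *IEEE Trans. Power Electron.*, 1992.

[12] M. Hernandez-Gomez, R. Ortega, F. Lamnabhi-Lagarrigue and G. Escobar, "Adaptive PI stabilization of switched power converters," *IEEE Trans. Control Syst. Technol.*, 2010.

[13] R. Cisneros *et al.*, "Global tracking passivity-based PI control of bilinear systems: Application to the interleaved boost and modular multilevel converters," *Control Eng. Pract.*, 2015.

[14] D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh, "PID passivity-based droop control of power converters: Large-signal stability, robustness and performance," *Int. J. Robust Nonlinear Control*, 2022.

[15] R. Hanus, M. Kinnaert and J.-L. Henrotte, "Conditioning technique, a general anti-windup and bumpless transfer method," *Automatica*, 1987.

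[16] A. N. Kuznetsov, "Differentiable solutions to degenerate systems of ordinary equations," *Funct. Anal. Appl.*, vol. 6, 1972.

[17] B. Malgrange, "Sur les points singuliers des équations différentielles," *Enseign. Math.*, vol. 20, 1974.
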